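# The gain of Nash equilibrium deblurring over convex penalties: a sharp low-noise law for soft thresholding in non-tight frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Danielyan, Katkovnik and Egiazarian deblur images by computing a Nash equilibrium of two objectives. With their non-tight BM3D frames, this performed better than minimizing a single objective. We determine how large the advantage can be when the single objective may use any convex penalty. Suppose that the blur is invertible with condition number $\kappa$, the frame is fixed with bounds in ratio $1+\delta$, and the thresholding is soft. Put $\Gamma=\kappa^2\log(1+\delta^2\kappa^2)$. As the noise level $\sigma$ tends to zero, with the parameters scaled accordingly, the equilibrium reduces the mean squared error by at most a factor $O(1+\Gamma)$. For $\delta\le1/\kappa$ this holds at every noise level. For all $\kappa$ and $\delta$ we construct a blur, a frame (not of BM3D type) and a finite set of images with low-noise gain $\Omega(\Gamma)$ over every convex penalty. For $2/\kappa^2\le\delta\le1/\kappa$, a BM3D frame with prescribed groups attains the law up to a logarithm on two $32\times32$ images. At $\delta=1/\kappa$ its error is $O(\sigma^2\log\kappa)$, while every convex penalty has error $\Omega(\sigma^2\kappa^2)$.

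## I. Introduction

An image $y\in\mathbb R^N$ is to be recovered from

$$z=Ay+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I).\tag{1}$$

Throughout, the blur $A$ is invertible, $\|A\|=1$, $\kappa=\|A^{-1}\|$ and $H=A^TA$. The variational estimate with a proper closed convex penalty $g$ is

$$\hat y_g=\arg\min_x\ \frac1{2\sigma^2}\|z-Ax\|^2+g(x).\tag{2}$$

Danielyan, Katkovnik and Egiazarian [1] replaced (2) by a game between a deblurring player and a denoising player. In their experiments the resulting algorithm, IDD-BM3D, outperformed two instances of (2), the analysis and synthesis formulations. They attributed the advantage over the analysis formulation to the frame not being tight. This leaves open whether a better penalty would close the gap, and how large the gap can be.

Equilibrium formulations have since become common through plug-and-play methods [2], [3]. Their denoisers need not come from a penalty [4]. Frame shrinkage and kernel denoisers are proximal maps in a weighted norm [5], [6], which yields convergence theorems but no comparison of accuracy. Different fidelity terms are compared for a fixed prior in [7]. Limits valid for broad classes of convex penalties are known for random designs [8], [9], and optimal penalties for given signal models are studied in [10]. We know of no earlier bound, in either direction, on the advantage of equilibrium deblurring over all convex penalties.

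Our results concern a fixed frame with soft thresholding. They are expressed through

$$\Gamma=\kappa^2\log(1+\delta^2\kappa^2),\tag{3}$$

where $1+\delta$ is the ratio of the frame bounds.

First, at low noise, one convex penalty matches the equilibrium within a factor $C(1+\Gamma)$ at all images simultaneously. If $\delta\kappa\le1$, the same is true at every noise level.

Second, for all $\kappa$ and $\delta$, a suitable blur and general frame give a low-noise gain of at least $c\Gamma$ over every convex penalty.

Third, for $2/\kappa^2\le\delta\le1/\kappa$, this gain is attained up to a logarithm with the block size, group size and transforms of [1]. The groups are prescribed, the blur kernel is $3\times3$, and IDD-BM3D provably converges.

Section II describes the two formulations. Section III gives the upper bound and Section IV the examples. Section V discusses their meaning and limitations, and Section VI concludes. The proofs are in the appendices. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

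## II. Frames and the two formulations

### A. Analysis and synthesis operators

Let $\Phi$ have full column rank, and let $G$ be a positive diagonal matrix of weights. Put

$$W=\Phi^TG\Phi,\qquad \Psi=W^{-1}\Phi^TG,\qquad 1+\delta=\lambda_{\max}(W)/\lambda_{\min}(W).$$

Then $\Psi\Phi=I$. For unit weights, $1+\delta$ is the ratio of the frame bounds. Rational weights can be replaced by unit weights on repeated rows, without changing $\delta$ or the algorithm below.

In a *BM3D frame* [1], the rows of $\Phi$ are the atoms of an orthonormal separable 3-D transform applied to groups of image blocks. All rows of a group share one weight. The matrix $W$ is then diagonal, and it records the weighted number of blocks covering each pixel.

### B. Single objective

The analysis and synthesis formulations of [1] with the $l_1$-norm have the form (2). Their penalties are multiples of $\|\Phi x\|_1$ and $\min\{\|\omega\|_1:\Psi\omega=x\}$. For an arbitrary convex penalty, define the normalized risk

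$$R^g_\sigma(y)=\sigma^{-2}\,\mathbb E\|\hat y_g-y\|^2 .$$

### C. Nash equilibrium

We write the parameters called $\gamma$ and $\tau\xi$ in [1] as $\gamma\sigma^2$ and $\theta\sigma$. The IDD-BM3D iteration is then

$$y_{t+1}=(I+\gamma H)^{-1}\big(\gamma A^Tz+\Psi\,\mathrm{Th}_{\theta\sigma}(\Phi y_t)\big),\tag{4}$$

where $\mathrm{Th}$ is soft thresholding. Its fixed points $\hat y$ are the image components of the Nash equilibria. Put $e=(\hat y-y)/\sigma$, and let $\operatorname{sat}$ clip each entry to $[-1,1]$. The fixed point equation becomes

$$W(A^T\varepsilon-He)=\frac\theta\gamma\,\Phi^TG\operatorname{sat}\!\Big(\frac{\Phi\hat y}{\theta\sigma}\Big).\tag{5}$$

The right side is bounded and continuous, so an equilibrium exists by Brouwer's theorem. If there are several, we allow any measurable choice. Put $R_\sigma(y)=\mathbb E\|e\|^2$. *Low noise* means $\sigma\to0$ with $A,\Phi,G,\gamma,\theta$ and $y$ fixed.

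By (5), $\|e\|\le\kappa\|\varepsilon\|+\mathrm{const}$, uniformly in $\sigma$. Hence, for small $\sigma$ and $\|\varepsilon\|\le\sigma^{-1/2}$,

$$\operatorname{sat}\big(\Phi\hat y/(\theta\sigma)\big)_i=\operatorname{sign}(\Phi y)_i\quad\text{whenever }(\Phi y)_i\ne0.\tag{6}$$

The event $\|\varepsilon\|>\sigma^{-1/2}$ contributes $o(1)$ to the risk.

**Proposition 1.** *If $\delta\kappa\le1$, the equilibrium is unique, and (4) converges to it from every starting point.*

The proof is in Appendix A. We do not use the convergence statement of [1], because its proof bounds the norm of a nonsymmetric matrix by its spectral radius.

## III. Limits of decoupling

**Proposition 2.** *Fix an invertible blur, a frame, and the parameters $\gamma,\theta,\sigma>0$.*

*(a) There is a convex penalty $g$ such that, for all $y\in\mathbb R^N$,*
$$R^g_\sigma(y)\le(1+2\delta\kappa^2+\delta^2\kappa^3)^2\,R_\sigma(y).$$

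*(b) There is a convex penalty $g$ such that, for all $y\in\mathbb R^N$,*
$$R^g_\sigma(y)\le C\kappa^2\log(2+\delta\kappa)\,\liminf_{\sigma'\to0}R_{\sigma'}(y).$$

The proof is in Appendix B. If $\delta\kappa\le1$, the factor in (a) is at most $(1+3\delta\kappa^2)^2\le26(1+\Gamma)$. If $\delta\kappa>1$, the factor in (b) is at most $C\Gamma$. So in all cases there are penalties $g_\sigma$, independent of the image, with

$$\limsup_{\sigma\to0}R^{g_\sigma}_\sigma(y)\le C(1+\Gamma)\limsup_{\sigma\to0}R_\sigma(y)\qquad\text{for all }y.\tag{7}$$

Neither the image size nor the redundancy of the frame enters this bound.

## IV. Attaining the limit

### A. General frames

**Proposition 3.** *For all $\kappa\ge1$ and $\delta>0$ there is an integer $n$ with the following property. Suppose that the singular values $1$ and $1/\kappa$ of $A$ have multiplicity at least $n$. Then there are a frame with unit weights and bounds in ratio $1+\delta$, parameters $\gamma,\theta$, and a finite set $Y$ of images such that*

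$$\max_{y\in Y}R^g_\sigma(y)\ \ge\ c\,\Gamma\,\max_{y\in Y}R_\sigma(y)$$

*for all sufficiently small $\sigma$, every choice of equilibria and every convex penalty $g$.*

The proof is in Appendix C. The penalty may depend on $A$, $\sigma$ and $Y$.

The multiplicity assumption holds for any invertible blur applied to each image of a long enough stack. It also holds, on one large image, for the circular blur with two taps $(1\pm1/\kappa)/2$ placed half a period apart.

Thus (7) is sharp up to a constant for $\delta\ge\kappa^{-2}$. For smaller $\delta$, the gain is at most a constant.

### B. BM3D frames

Let $2/\kappa^2\le\delta\le1/\kappa$, and put $U=\delta\kappa^2\in[2,\kappa]$. In this range $\Gamma$ is of order $U^2$.

*Blur.* On periodic $32\times32$ images, use the kernel with central tap $(1+1/\kappa)/2$ and four neighbouring taps $(1-1/\kappa)/8$. Its condition number is $\kappa$.

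*Transforms.* Cut the image into $4\times4$ blocks, indexed by $(i,j)\in\mathbb Z_8^2$. Use any orthonormal block transform, for example the DST, and the 8-point Haar transform across each group.

*Groups.* Choose a rational $s\in[\delta/4,\ \delta/(2+\delta)]$ and put

$$w_0=\frac1{1-s},\qquad w_1=\frac1{1+s},\qquad w_2=\dots=w_7=1.$$

For each $k=0,\dots,7$, the diagonal $\{i+j\equiv k\}$ is a group of weight $w_k-1/5$. Each row of blocks, listed in the order of $k$, is a group of weight $1/5$. Then $W=w_k$ on diagonal $k$, so the condition number of $W$ is at most $1+\delta$.

*Images.* Let $E$ be the $4\times4$ checkerboard with entries $\pm1$. The image $y_\pm$ equals $x^\pm_kE$ on every block of diagonal $k$, where

$$x^\pm=\kappa^2\big[(9,9,1,-1,-2,-2,-2,-2)\pm(1,\dots,1)\big]\pm(1,-1,0,\dots,0).$$

**Proposition 4.** *Take $\gamma=1$ and $\theta=8\sqrt{\log U}/(s\kappa)$. Then IDD-BM3D converges to the unique equilibrium. For all sufficiently small $\sigma$ and every convex penalty $g$,*

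$$\max_\pm R_\sigma(y_\pm)\le C\kappa^2\,\frac{\log U}{U^2},\qquad \max_\pm R^g_\sigma(y_\pm)\ge c\kappa^2 .$$

*The constant $C$ depends only on the block transform.*

The proof is in Appendix C. At $\delta=1/\kappa$ the two bounds are $C\log\kappa$ and $c\kappa^2$, although the frame becomes tight as $\kappa\to\infty$.

## V. Discussion

Formula (3) has a heuristic reading, which the proof of Proposition 3 follows. In (5), the matrix $W$ can carry part of the residual from the passband into the stopband, where the residual noise has size only $1/\kappa$. A unit bias in the passband therefore sends a message at signal-to-noise ratio about $\delta^2\kappa^2$. This channel carries about $\log(1+\delta^2\kappa^2)$ nats per dimension. In the example, a convex penalty pays a squared error of order $\kappa^2$ for each of these nats.

In [1], the weakness of the analysis formulation is explained by the large variation of $\Phi^T\Phi$. Proposition 4 shows that a large advantage can arise even when $\Phi^T\Phi$ is almost a multiple of the identity, and that no convex penalty removes it. The worst-case gain stays bounded exactly when $\delta=O(\kappa^{-2})$.

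The results have several limitations.

- They are worst-case statements and do not predict gains on natural images.
- The frame does not depend on the noise, and hard thresholding is not covered.
- The groups in Proposition 4 are prescribed rather than found by block matching.
- The penalty in Proposition 2(b) is not shown to be efficiently computable.
- For $\delta\kappa>1$ we do not claim that (4) converges. At a fixed noise level in that range, our only comparison with $R_\sigma$ is Proposition 2(a), which we do not claim is sharp.

## VI. Conclusions

For fixed frames, soft thresholding and invertible blur, the largest low-noise gain of the Nash formulation over all convex penalties is of order $\kappa^2\log(1+\delta^2\kappa^2)$ when $\delta\ge\kappa^{-2}$. For smaller $\delta$ it is bounded. For $2/\kappa^2\le\delta\le1/\kappa$, BM3D frames with prescribed groups reach this limit up to a logarithm.

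## Appendix A

### Proof of Proposition 1

Rescaling $G$ changes neither $\Psi$ nor (4). We may therefore assume that $\|W-(1+\delta/2)I\|\le\delta/2$. Since $\|x\|\le\kappa\|Ax\|$ and $\|Hx\|\le\|Ax\|$,

$$\langle Wx,Hx\rangle\ge(1-\delta\kappa/2)\|Ax\|^2>0\qquad(x\neq0).$$

Hence $(I+\gamma H)^{-1}$ is a strict contraction in the norm $\|x\|_W^2=x^TWx$.

The map $\Phi$ is an isometry from the $W$-norm to the $G$-norm, and $\Psi$ is its adjoint. Soft thresholding is nonexpansive in the $G$-norm. So $\Psi\,\mathrm{Th}(\Phi\,\cdot)$ is nonexpansive in the $W$-norm, as in [5], and (4) is a strict contraction. ∎

## Appendix B

Let $\nu$ be the standard Gaussian measure and $\nu_K$ its conditioning on a set $K$. Let $d_2$ be the quadratic Wasserstein distance and $\mathrm{KL}$ the relative entropy. We use three published results.

**(F1)** [12] A map is the proximal map of a proper closed convex function if and only if it is 1-Lipschitz and is the gradient of a convex function. Proximal maps are therefore closed under averaging and under locally uniform limits. Nonexpansiveness also gives $\|\operatorname{prox}_g(x+p)-x\|\le\operatorname{dist}(p,\partial g(x))$.

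**(F2)** [13] If $\sum_i\langle p_i,x_i\rangle\ge\sum_i\langle p_i,x_{\pi(i)}\rangle$ for every permutation $\pi$, then some proper closed convex $g$ has $p_i\in\partial g(x_i)$ for all $i$.

**(F3)** [14], [15] If $K$ is convex and $\nu(K)>0$, then $d_2(\mu,\nu_K)^2\le2\,\mathrm{KL}(\mu\|\nu_K)$ for every probability measure $\mu$.

### A. Reduction and proof of Proposition 2(a)

Put $B=A^{-T}WA^T$ and $\chi=(1+\delta\kappa)^2$. First scale $G$ so that the spectrum of $W$ lies in $[1,1+\delta]$. Then $\|B-I\|$ and $\|B^{-1}-I\|$ are at most $\delta\kappa$. Now multiply $G$ by $1+\delta\kappa$. After this,

$$I\preceq BB^T\preceq\chi^2I,\qquad\|B-I\|\le\chi-1.\tag{8}$$

The estimates (2) are exactly the maps $z\mapsto\sigma A^{-1}P(z/\sigma)$ with $P$ a proximal map.

Put $x=Ay/\sigma$. The right side of (5) is the gradient of a convex function of $\hat y/\sigma$. Hence $B(\varepsilon-Ae)=\nabla F(x+Ae)$ for a convex $F$ that does not depend on $y$. Equivalently,

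$$\operatorname{prox}_F\big(x+B\varepsilon-(B-I)Ae\big)=x+Ae .$$

By nonexpansiveness and (8),

$$\big\|A^{-1}\big(\operatorname{prox}_F(x+B\varepsilon)-x\big)\big\|\le\big(1+\kappa(\chi-1)\big)\|e\|.$$

Let $P(q)=\mathbb E\operatorname{prox}_F(q+\eta)$, where $\eta\sim\mathcal N(0,BB^T-I)$. By (F1), $P$ is a proximal map. For independent $\varepsilon$ and $\eta$, the sum $\varepsilon+\eta$ has the law of $B\varepsilon$. Jensen's inequality now gives (a). ∎

### B. Three lemmas

Let $\mathcal L=\Delta-\omega\cdot\nabla$ be the Ornstein–Uhlenbeck generator.

**Lemma 1.** *Let $K$ be nonempty, closed and convex, and put $r=\mathbb E\operatorname{dist}^2(\varepsilon,K)$. There is a smooth gradient field $\psi$ such that $\omega-\psi(\omega)\in2K$ and $0\preceq\nabla\psi(\omega)\preceq I$ for all $\omega$. Under $\nu$,*

$$\mathbb E\|\psi\|^2\le4r,\qquad\mathbb E\|\nabla\psi\|_F^2\le r,\qquad\mathbb E\|(1-\mathcal L)\psi\|^2\le4r.$$

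*Proof.* Let $\Pi_K$ be the projection onto $K$. The map $q=\mathrm{id}-\Pi_K$ is the 1-Lipschitz gradient of a convex function. Put

$$\psi(\omega)=2\,\m<br>athbb E\,q\big(\omega/2+\sqrt3\,\varepsilon/2\big).$$

Then $\omega-\psi(\omega)$ is twice an average of points of $K$, and $\nabla\psi$ is an average of values of $\nabla q$. If $q=\sum_kq_k$ is the Hermite expansion, then $\psi=\sum_k2^{1-k}q_k$. The three bounds follow from $4^{1-k}\le4$, $k4^{1-k}\le1$ and $(1+k)^24^{1-k}\le4$. ∎

**Lemma 2.** *If $K$ is a closed convex cone with $\nu(K)>0$, then $d_2(\nu,\nu_K)^2\le4\,\mathbb E\operatorname{dist}^2(\varepsilon,K)$.*

*Proof.* Let $V=\frac\beta2\operatorname{dist}^2(\cdot,K)$ with $\beta>0$. We use the standard synchronous coupling, driven by one Brownian motion $\mathsf B$:

$$dX=-X\,dt+\sqrt2\,d\mathsf B,\qquad dZ=-(Z+\nabla V(Z))\,dt+\sqrt2\,d\mathsf B.$$

The drifts are Lipschitz and strongly dissipative. So the pair has a stationary version with finite moments, whose marginals are $\nu$ and $\nu^\beta\propto e^{-V}\nu$.

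The difference $D=X-Z$ satisfies $\dot D=-D+\nabla V(Z)$. Stationarity of $\mathbb E\|D\|^2$ and of $\mathbb E\langle D,\psi(X)\rangle$ gives

$$\mathbb E\|D\|^2=\mathbb E\langle\nabla V(Z),D\rangle,\qquad
\mathbb E\langle\nabla V(Z),\psi(X)\rangle=\mathbb E\langle D,(1-\mathcal L)\psi(X)\rangle.$$

The second identity holds for polynomial $\psi$ by Itô's formula. It extends to the field of Lemma 1 by truncating the Hermite expansion.

The vector $\nabla V(Z)$ lies in the polar cone of $K$, and $\langle\nabla V(Z),Z\rangle\ge0$. Also $X-\psi(X)\in K$. Therefore

$$\mathbb E\|D\|^2\le\mathbb E\langle\nabla V(Z),X\rangle\le\mathbb E\langle\nabla V(Z),\psi(X)\rangle\le2\sqrt r\,(\mathbb E\|D\|^2)^{1/2}.$$

Thus $d_2(\nu,\nu^\beta)\le2\sqrt r$. As $\beta\to\infty$, $\nu^\beta$ tends weakly to $\nu_K$, and $d_2$ is lower semicontinuous. ∎

**Lemma 3.** *Let $F:\mathbb R^N\to\mathbb R$ be convex, let $I\preceq BB^T\preceq\chi^2I$, and put $r(x)=\mathbb E\operatorname{dist}^2(\varepsilon,B^{-1}\partial F(x))$. There is a proximal map $P$ such that*

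$$\mathbb E\|P(x+\varepsilon)-x\|^2\le C\log(2\chi)\,r(x)\qquad\text{for all }x.$$

*Proof. Step 1: an approximate subgradient of small relative entropy.* Fix $x$, and apply Lemma 1 to $B^{-1}\partial F(x)$. Put $\lambda=1-1/(2\chi)$ and $\zeta=B(\omega-\lambda\psi(\omega))$, where $\omega\sim\nu$. Then $\operatorname{dist}(\zeta,2\partial F(x))\le\|\psi(\omega)\|/2$, and the mean square of this bound is at most $r(x)$.

The map $\omega\mapsto\omega-\lambda\psi(\omega)$ is a diffeomorphism. Change of variables and Gaussian integration by parts give

$$\mathrm{KL}\big(\zeta\,\|\,\mathcal N(0,BB^T)\big)=\tfrac12\mathbb E\|\lambda\psi\|^2-\mathbb E\big[\operatorname{tr}(\lambda\nabla\psi)+\log\det(I-\lambda\nabla\psi)\big].$$

For $0\le t\le1$, the power series shows that $-\lambda t-\log(1-\lambda t)\le t^2\log(2\chi)$. So the relative entropy is at most

$$J(x)=(2+\log2\chi)\,r(x).$$

*Step 2: splitting off white noise.* As a reference law, take independent $\varepsilon'\sim\nu$ and $\eta\sim\mathcal N(0,BB^T-I)$. Reweight it by the density of $\zeta$ relative to $\mathcal N(0,BB^T)$, evaluated at $\varepsilon'+\eta$. Under the new law, $\varepsilon'+\eta$ is distributed as $\zeta$, and the pair has relative entropy at most $J(x)$.

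By the chain rule, $J(x)$ bounds the relative entropy of $\eta$. It also bounds the mean conditional relative entropy of $\varepsilon'$ given $\eta$. Apply (F3) conditionally on $\eta$. For $\varepsilon\sim\nu$ independent of $\eta$, we obtain

$$\big(\mathbb E\operatorname{dist}^2(\varepsilon+\eta,2\partial F(x))\big)^{1/2}\le\sqrt{r(x)}+\sqrt{2J(x)}.\tag{9}$$

Now draw $x$ from any finitely supported prior, and let $\bar r,\bar J$ be the prior means. The mutual information satisfies $I(x;\eta)\le\bar J$. Round $\eta$ to finitely many values. This does not increase $I(x;\eta)$, and it changes (9) by an arbitrarily small amount, which we suppress.

*Step 3: removing $\eta$.* Choose deterministic lists $(x_i,\eta_i)_{i\le n}$ whose empirical laws converge to the law of $(x,\eta)$. Put $\mathbf x=(x_1,\dots,x_n)$. Let $\mathcal X$ be the set of distinct rearrangements of $\mathbf x$, as in the relaxation considered in [8]. Let $\mathcal X_0$ consist of those produced by permutations that fix the list $(\eta_i)$. By Stirling's formula,

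$$\log(|\mathcal X|/|\mathcal X_0|)=nI(x;\eta)+o(n).$$

Let $K$ be the cone of vectors $\mathbf p$ for which $\mathbf x$ maximizes $\langle\mathbf p,\cdot\rangle$ over $\mathcal X$. Define $K_0\supseteq K$ in the same way from $\mathcal X_0$. By symmetry, $\nu(K)=1/|\mathcal X|$ and $\nu(K_0)=1/|\mathcal X_0|$.

Both $\sum_iF(x_i')$ and $\sum_i\langle\eta_i,x_i'\rangle$ are constant over $\mathbf x'\in\mathcal X_0$. So the subgradient inequality shows that $\mathbf p\in K_0$ whenever $p_i+\eta_i\in2\partial F(x_i)$ for all $i$. Let $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ be standard Gaussian. Lemma 2, (F3) and (9) give

$$\big(\mathbb E\operatorname{dist}^2(\boldsymbol\varepsilon,K)\big)^{1/2}\le d_2(\nu,\nu_{K_0})+d_2(\nu_{K_0},\nu_K)\le\sqrt n\,\big(2\sqrt{\bar r}+3\sqrt{2\bar J}+o(1)\big).$$

For each realization, apply (F2) to $\mathbf p=\Pi_K\boldsymbol\varepsilon$. This gives a convex $g$ with

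$$\sum_i\operatorname{dist}^2(\varepsilon_i,\partial g(x_i))\le\operatorname{dist}^2(\boldsymbol\varepsilon,K).$$

For each atom $x$ of the prior, the empirical law of $\{\varepsilon_i:x_i=x\}$ converges to $\nu$ in $d_2$, in mean square. The function $\operatorname{dist}(\cdot,\partial g(x))$ is 1-Lipschitz for every $g$. Letting $n\to\infty$ and using (F1), we conclude that

$$\inf_P\ \mathbb E\|P(x+\varepsilon)-x\|^2\le\big(2\sqrt{\bar r}+3\sqrt{2\bar J}\big)^2\le C\log(2\chi)\,\bar r.\tag{10}$$

Here the infimum is over proximal maps, and the expectation includes the prior.

*Step 4: all images at once.* For $x\in\mathbb R^N$ and $t>0$, consider the proximal maps whose risk at $x$ is at most $C\log(2\chi)r(x)+t$. By the Arzelà–Ascoli theorem and Fatou's lemma, this set is compact under locally uniform convergence.

Any finitely many of these sets intersect. Indeed, proximal maps form a convex set and the risk is convex in $P$. If the intersection were empty, a separating hyperplane would give a prior contradicting (10). By compactness, all the sets have a common element. ∎

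### C. Proof of Proposition 2(b)

We express low-noise risk as a distance to a subdifferential, following [11]. Let $F(x)=(\theta/\gamma)\|G\Phi A^{-1}x\|_1$. By (5) and (6), for each fixed $\varepsilon$ and all small enough noise levels,

$$B(\varepsilon-Ae)\in\partial F(Ay).$$

Hence $\|e\|\ge\|Ae\|\ge\operatorname{dist}(\varepsilon,B^{-1}\partial F(Ay))$. Fatou's lemma gives $\liminf_{\sigma'\to0}R_{\sigma'}(y)\ge r(Ay)$.

Take $P$ from Lemma 3. The estimate $\sigma A^{-1}P(z/\sigma)$ has normalized risk at most $C\kappa^2\log(2\chi)\,r(Ay/\sigma)$. Since $F$ is positively homogeneous, $r(Ay/\sigma)=r(Ay)$. Finally, $\log(2\chi)\le3\log(2+\delta\kappa)$. ∎

## Appendix C

### A. Two inequalities

Let $e,e'$ be the normalized errors of (2) for the image and noise pairs $(y,\varepsilon)$ and $(y',\varepsilon')$. Write $\Delta$ for primed minus unprimed quantities. Monotonicity of $\partial g$ gives

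$$\langle\Delta\varepsilon-A\Delta e,\ A\Delta y+\sigma A\Delta e\rangle\ge0.$$

Since $\langle\Delta\varepsilon-A\Delta e,A\Delta e\rangle\le\|\Delta\varepsilon\|^2/4$, every convex penalty satisfies

$$\|H\Delta y\|\,(\|e\|+\|e'\|)\ \ge\ -\langle\Delta\varepsilon,A\Delta y\rangle-\tfrac\sigma4\|\Delta\varepsilon\|^2.\tag{11}$$

For a standard normal $Z$ and $a\ge0$, a shift of the integration variable gives

$$\mathbb E(|Z|-a)_+^2\le\exp(-a^2/2).\tag{12}$$

### B. Proof of Proposition 3

*The images.* Put

$$s=\frac\delta{2+\delta},\qquad\mu=1-s^2,\qquad S=\frac{\kappa s}\mu\ge\frac{\delta\kappa}4,\qquad d=\tfrac12(1+S)^{-1/4}.$$

Fix an integer $k\ge\kappa^2+1$. Take a maximal family of unit vectors $c_1,\dots,c_M\in\mathbb R^k$ with $\|c_i\pm c_j\|\ge d$ for $i\ne j$. The $2M$ caps of chordal radius $d$ about the points $\pm c_j$ cover the sphere. Each has normalized area at most $d^{k-1}/2$. Thus

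$$\log M\ge\tfrac k2\log(1/d),\qquad|\langle c_i,c_j\rangle|\le1-d^2/2\quad(i\ne j).$$

Put $\beta=4\sqrt{\log M}/(Sd^2)$ and $n=2k+M$.

In the singular bases of $A$, write images as $(t,u,w,o)$, and split the noise in the same way. Here $t\in\mathbb R^k$ has singular value $1$. The blocks $u\in\mathbb R^k$ and $w\in\mathbb R^M$ have singular value $1/\kappa$, and $o$ contains the remaining coordinates. With $\mathbf 1_j$ the $j$-th unit vector, let

$$Y=\{\,y_j=(\kappa^{-2}c_j,\ c_j,\ \mathbf 1_j,\ 0):1\le j\le M\,\}.$$

*Risk of convex penalties.* Draw $j$ uniformly, and let $m$ index the largest entry of $\varepsilon_w$. Obtain $\varepsilon'$ by exchanging entries $j$ and $m$ of $\varepsilon_w$. The map $(j,\varepsilon)\mapsto(m,\varepsilon')$ is a measure-preserving involution.

Put $D=\varepsilon_{w,m}-\varepsilon_{w,j}$. Since $\|H(y_m-y_j)\|\le4\kappa^{-2}$, inequality (11) gives

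$$4\kappa^{-2}(\|e\|+\|e'\|)\ge2D/\kappa-\sigma D^2/2.$$

We have $\mathbb ED\ge c\sqrt{\log M}$. Taking expectations, for small $\sigma$ and all $g$,

$$\max_YR^g_\sigma\ge c\kappa^2\log M.\tag{13}$$

*The frame.* Let $W$ act as $\begin{pmatrix}I&sI\\sI&I\end{pmatrix}$ on $(t,u)$, and as $\mu I$ on $(w,o)$. Its condition number is $(1+s)/(1-s)=1+\delta$.

Let $\varphi(t)$ be a finite sum of absolute values of linear forms, none vanishing at any $c_j$, such that

$$\|\nabla\varphi(c_j)-\beta c_j\|\le1/(1+S)\qquad\text{for all }j.$$

A multiple of an average over many Gaussian forms has this property, by the law of large numbers. For a large $L$, put

$$\ell(u,w)=S\beta\|w\|_1+L\Big\|u-\sum_iw_ic_i\Big\|_1,\qquad f=\varphi(t)+\frac\mu\kappa\,\ell(u,w)+L\|o\|_1.$$

Write $f(x)=\sum_i|\langle p_i,x\rangle|$. Let $1/\tau$ be a large integer, and decompose

$$W-\tau\sum_ip_ip_i^T=\sum_{l=1}^Nq_lq_l^T.$$

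The frame has rows $\tau p_i^T$ of weight $1/\tau$ and rows $q_l^T/\tau$ of weight $\tau^2$. Then $\Phi^TG\Phi=W$. The weights are rational, so they can be replaced by repetitions. With $\gamma=\theta=\tau^2$ and $\rho=A^T\varepsilon-He$, equation (5) reads

$$W\rho=\sum_ip_i\operatorname{sat}\Big(\frac{\langle p_i,\hat y\rangle}{\tau\sigma}\Big)+O(\tau).\tag{14}$$

The $O(\cdot)$ terms here and below may depend on all choices made before $\tau$. They do not depend on $\sigma$ or $\varepsilon$.

For real $a,a_0$ and any subgradient $\upsilon$ of $|\cdot|$ at $a_0$,

$$(\operatorname{sat}(a/\tau)-\upsilon)(a-a_0)\ge-\tau.\tag{15}$$

*Risk of the equilibria.* Let $y=y_j$, and assume (6). The $t$-block of (14) is

$$\rho_t+s\rho_u=\nabla\varphi(c_j)+O(\tau).\tag{16}$$

The $u$-block of $W\rho$ equals $s(\rho_t+s\rho_u)+\mu\rho_u$. Hence the $(u,w)$-block of $(\kappa/\mu)W\rho$ lies within $1+O(\tau)$ of

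$$\xi-(e_u,e_w)/\kappa,\qquad\text{where }\xi=(S\beta c_j+\varepsilon_u,\ \varepsilon_w).$$

Pair this block of (14) with $(e_u,e_w)$, and apply (15) to the forms in $\ell$. This gives

$$\|(e_u,e_w)\|/\kappa\le\operatorname{dist}\big(\xi,\partial\ell(c_j,\mathbf 1_j)\big)+1+O(\sqrt\tau).$$

The subdifferential consists of the vectors $\big(p,\ (S\beta\upsilon_i-\langle c_i,p\rangle)_i\big)$ with $\|p\|_\infty\le L$, $\|\upsilon\|_\infty\le1$ and $\upsilon_j=1$. For each $\varepsilon$, the choice $p=S\beta c_j+\varepsilon_u$ is admissible once $L$ is large. Put $Z_i=\varepsilon_{w,i}+\langle c_i,\varepsilon_u\rangle\sim\mathcal N(0,2)$, and note that $S\beta d^2/2=2\sqrt{\log M}$. Dominated convergence and (12) give

$$\lim_{L\to\infty}\mathbb E\operatorname{dist}^2\big(\xi,\partial\ell(c_j,\mathbf 1_j)\big)\le\mathbb EZ_j^2+\sum_{i\ne j}\mathbb E\big(|Z_i|-2\sqrt{\log M}\big)_+^2\le4.$$

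The same pairing on the $o$-block gives

$$\|e_o\|\le\frac{\kappa^2}\mu\operatorname{dist}\big(\mu(A^T\varepsilon)_o,\ \{\|p\|_\infty\le L\}\big)+O(\sqrt\tau).$$

Choose $L$ large and then $\tau$ small. The blocks $u,w,o$ then contribute at most $C\kappa^2\le Ck$ to the risk.

By (16), $e_t=\varepsilon_t-\nabla\varphi(c_j)+s(\varepsilon_u/\kappa-e_u/\kappa^2)+O(\tau)$. Therefore, for small $\sigma$,

$$\max_YR_\sigma\le C(k+\beta^2).$$

Comparison with (13) shows that the gain is at least $c\kappa^2\min\{\log(1/d),\ S^2d^4\}$. Both terms in the minimum are at least $c\log(1+S^2)$, and $S\ge\delta\kappa/4$. The gain is thus at least $c\Gamma$. ∎

### C. Proof of Proposition 4

Convergence and uniqueness follow from Proposition 1.

Let $v$ be the global checkerboard with entries $\pm1/32$, so that $\|v\|=1$. The transfer function of the blur is

$$\kappa^{-1}+(1-\kappa^{-1})(2+\cos\omega_1+\cos\omega_2)/4.$$

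Hence $Av=v/\kappa$, and every other eigenvalue of $A$ is at least $(1-\cos(\pi/16))/4$. Put $Z=\langle\varepsilon,v\rangle$.

*Risk of convex penalties.* We have $y_+-y_-=64\kappa^2v+p$, where $p\perp v$ and $\|p\|=32$. So $\|H(y_+-y_-)\|\le96$. Apply (11) to $(y_-,\varepsilon)$ and $(y_+,\varepsilon-2Zv)$:

$$96(\|e\|+\|e'\|)\ge(128\kappa Z-\sigma Z^2)_+.$$

Both noise vectors are standard Gaussian. Taking expectations proves the lower bound.

*Risk of the equilibrium.* Write $e=\vartheta v+e_\perp$ with $e_\perp\perp v$, and put $q=\operatorname{sat}(\Phi\hat y/(\theta\sigma))$. Equation (5) becomes $He=A\varepsilon-\theta\Psi q$, with $\|\Psi q\|\le C$. Therefore

$$\|e_\perp\|\le C(\theta+\|\varepsilon\|),\qquad\kappa^{-2}\vartheta=Z/\kappa-\theta\langle v,\Psi q\rangle.\tag{17}$$

We compute $\langle v,\Psi q\rangle=\langle G\Phi W^{-1}v,q\rangle$. Let $f_l$ be the nonzero block transform coefficients of $E$. Then $\sum_l|f_l|\ge\|E\|_F=4$. For each $l$, the vector $32\,\Phi W^{-1}v$ has only the following nonzero entries:

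- $\sqrt8f_l/w_k$ at the Haar mean of diagonal $k$;
- $\sqrt8f_l$ at the Haar mean of each row;
- $-\sqrt2\,sf_l$ at the difference of the first two blocks of each row.

Let the true image be $y_\pm$, and assume (6). Multiply the entries of $q$ belonging to coefficient $l$ by $\operatorname{sign}f_l$. They then equal $1$ at the row means and $\pm1$ at the row differences just listed. Let $q_{kl}$ be the entry at the mean of diagonal $k$. We have $q_{0l}=q_{1l}=1$ and $q_{4l}=\dots=q_{7l}=-1$. Summing with the group weights gives

$$\langle v,\Psi q\rangle=\frac{\sqrt8}{32}\sum_l|f_l|\Big[\sum_k\Big(1-\frac1{5w_k}\Big)q_{kl}+\frac85\mp\frac45s\Big]=\frac{\sqrt8}{40}\sum_l|f_l|\,(q_{2l}+q_{3l}\mp s).$$

Suppose that $|\vartheta|\ge C'(\theta+\|\varepsilon\|)$, where $C'$ is large in terms of $\min_l|f_l|$.

- For $y_+$ we have $x_2^+>0$ and $x_3^+=0$. So $q_{2l}=1$, and the first part of (17) gives $q_{3l}=\operatorname{sign}\vartheta$.
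- For $y_-$ we have $x_3^-<0$ and $x_2^-=0$. So $q_{3l}=-1$, and likewise $q_{2l}=\operatorname{sign}\vartheta$.

In every case $\operatorname{sign}(\vartheta)\langle v,\Psi q\rangle\ge s/4$. Since $\theta s\kappa/4=2\sqrt{\log U}$, the second part of (17) shows that, whenever (6) holds,

$$|\vartheta|\le C'(\theta+\|\varepsilon\|)+\kappa\big(|Z|-2\sqrt{\log U}\big)_+ .$$

By (12), for small $\sigma$,

$$R_\sigma(y_\pm)\le C(\theta^2+1+\kappa^2/U^2).$$

Finally, $\theta^2\le C\kappa^2U^{-2}\log U$ and $2\le U\le\kappa$. This proves the upper bound. ∎
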